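# Non-Oscillation of Steepest Descent Coupled with Approximation: Smooth Subanalytic Schemes with Exp-Log Parametrizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\dot u(t)+\nabla_x f(u(t),\varepsilon(t))=0$ in $\mathbb R^n$. The function $f$ is $C^1$, with $\nabla_xf$ locally Lipschitz, and is definable in a polynomially bounded o-minimal structure; for instance, it may be semialgebraic or globally subanalytic. The parametrization $\varepsilon(t)$ is definable in an o-minimal expansion, so it may involve powers, exponentials and logarithms. Without assuming convexity, we prove that every solution defined for all large $t$ is non-oscillating: its coordinates generate a Hardy field. For bounded solutions this gives $t\dot u(t)\to0$ and, unless $u$ is eventually constant, the convergence of tangents and secants. The last statement is a time-dependent form of Thom's gradient conjecture. For convex schemes in this class we answer the questions of Attouch and Cominetti on the velocity of the trajectory and on its contact with the optimal path.

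## 1. Introduction

A convex program with many solutions is commonly treated through a family of better behaved problems

$$\min\{f(x,\varepsilon):x\in\mathbb R^n\},\tag{$P_\varepsilon$}$$

whose solutions $x(\varepsilon)$ trace an optimal path ending at a particular solution $x^*$. Attouch and Cominetti [2] proposed to decrease $\varepsilon$ during the descent, that is, to follow

$$\dot u(t)+\nabla_xf(u(t),\varepsilon(t))=0.\tag{DADA}$$

They found conditions on $\varepsilon(t)$ under which $u(t)\to x^*$. Their first open problem [2, Sect. 5.2] concerns the way the limit is reached. It asks (a) whether the velocity tends to zero, and (b) whether the trajectory is asymptotic to the optimal path.

**Example.** In $\mathbb R^2$, let $f(x,\varepsilon)=\frac12(x_1-1)^2+\frac\varepsilon2|x|^2$ and $\varepsilon(t)=c/t$. The optimal path is horizontal and ends at $(1,0)$, while
$$u_1(t)-1\sim-c/t,\qquad u_2(t)=Kt^{-c}.$$
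For $K\neq0$ the trajectory arrives tangentially to the path if $c>1$, obliquely if $c=1$, and perpendicularly if $c<1$.

So the answer to (b) depends on the parametrization. In all three cases, however, the trajectory has a definite direction, and the quantities attached to it are eventually monotone. We show that this is a general fact.

Let $f$ be $C^1$, with $\nabla_xf$ locally Lipschitz, and definable in a polynomially bounded o-minimal structure. Let $\varepsilon(t)$ be definable in an o-minimal expansion. Our main result, Theorem 4.1, implies that *every function of $(t,\varepsilon(t),u(t))$ definable in the first structure is eventually monotone*. It requires no convexity, no nondegeneracy and no condition on the speed of $\varepsilon(t)$.

For convex schemes of this kind with a convergent optimal path, Theorem 5.1 then answers (a) affirmatively and gives a sharp sufficient condition for (b). The theorem does not cover infinite dimensions, nonsmooth schemes, the exponential penalty or the logarithmic barrier.

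Let us place this result among earlier ones. The convex theory of (DADA) has concentrated on convergence and rates; see [1, 3, 4, 6]. Without convexity, convergence is known for sufficiently fast decaying perturbations of an analytic gradient system [5, 11].

For *autonomous* analytic gradients, bounded trajectories have finite length by Łojasiewicz's theorem, which Kurdyka [12] extended to o-minimal structures. Thom's conjecture on the limit of secants was proved by Kurdyka, Mostowski and Parusiński [13]; see [8] for definable potentials. The stronger non-oscillation property is the subject of two recent preprints, [14] for analytic and [15] for definable potentials.

Theorem 4.1 contains the autonomous Euclidean analytic case, though not the case of arbitrary definable potentials. We know of no earlier non-oscillation theorem for general time-dependent potentials. The basic obstacle is that the energy is no longer monotone. A moving potential can lift the trajectory, and it can do so at arbitrarily small scales.

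Several ideas are borrowed. Selecting points of least gradient on level sets goes back to [12]. Asymptotic critical values and corrected control functions come from [13]. Lemma 2.2 is a several-parameter form of the estimate of Daniilidis and Drusvyatskiy [7] for moving tame sets. Ultrafilters of definable sets, and the splitting of a trajectory into a base point and a much smaller normal displacement, are used in [14]. No result of [8, 14, 15] is needed below.

Time dependence is handled by a length estimate (Proposition 3.1) and by a change of coordinates which keeps the gradient structure under rescaling (Lemma 4.2).

## 2. Basic Assumptions

We use the elementary theory of o-minimal structures on the real field: smooth cell decomposition, definable choice and uniform finiteness [9]. Fix two such structures $\mathcal S\subset\mathcal S'$, with $\mathcal S$ polynomially bounded. In the main example, $\mathcal S$ is generated by the globally subanalytic sets and the real powers, and $\mathcal S'=\mathbb R_{\rm an,exp}$.

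A set $A\subset\mathbb R\times\mathbb R^m$, with slices $A_t$, is **tame** if there are a set $\tilde A$ in $\mathcal S$ and a curve $\pi$ definable in $\mathcal S'$ such that
$$A_t=\{x:(\pi(t),x)\in\tilde A\}\quad\text{for large }t.$$
A map is tame if its graph is. All assertions concern large $t$, and the *dimension* of a tame set means that of its slices.

Our standing assumption is:

**(H)** *The function $V$ is tame and $C^1$ on $(t_0,+\infty)\times\mathbb R^n$, its spatial gradient $\nabla V$ is locally Lipschitz, and $\dot u(t)=-\nabla V(t,u(t))$ for all large $t$.*

For (DADA) one takes $V(t,x)=f(x,\varepsilon(t))$.

Tame sets are stable under Boolean operations and projections along space variables, and they admit tame selections. They also admit $C^j$ cell decompositions on which given tame functions are $C^j$ with tame derivatives, including derivatives in $t$. Indeed, we may discard coordinates of $\pi$ until $\pi(t)$ eventually avoids every set of $\mathcal S$ with empty interior. We then pull back a decomposition in $\mathcal S$, and add $\dot\pi$ to the parameters. For large $t$, the slices of the closure of a tame set are the closures of its slices.

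A **sheet** of dimension $k$ is a tame set $M$ which, after a permutation of space coordinates, is the graph of a $C^4$ map $\varphi(t,\xi)$ over an open subset of $\mathbb R\times\mathbb R^k$, with $\partial_\xi\varphi$ bounded. Every tame set is a finite union of sheets, as one sees by sorting its regular points according to the coordinate plane onto which the tangent space projects best.

Points of $M$ are written $B=(t,b)$, and $\nabla$ denotes the gradient along $M_t$. The *normal velocity* $w(B)$ is the vector normal to $M_t$ such that $(1,w)$ is tangent to $M$.

A tame set $Z$ is **small** if it has dimension less than $k$ and $\overline{M_t}\setminus M_t\subset Z_t\subset\overline{M_t}$. We put $D_Z(B)=\operatorname{dist}(b,Z_t)$, which is $+\infty$ when $Z$ is empty.

**Lemma 2.1.** *For every tame function $a$ on a sheet there are a small set $Z$ and a constant $C$ such that, off $Z$, the function $a$ is $C^1$ and $|\nabla a|\le C|a|/D_Z$.*

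*Proof.* Consider first a function $a(z,s)$ definable in $\mathcal S$, with $s\in\mathbb R$. By the preparation theorem [10], its domain is covered by finitely many definable sets on each of which
$$a=A(z)\,|s-\theta(z)|^\alpha\,U(z,s),\qquad|U-1|<\tfrac12,$$
with $A,\theta$ definable and $\alpha$ constant.

Choose definably a finite set $E_z$ containing the centers $\theta(z)$. We require that on each complementary interval one such formula holds and $\partial_sa$ is monotone of constant sign. Let $d=\operatorname{dist}(s,E_z)$. On $[s-d/2,s+d/2]$ we have $|a|\le C|a(z,s)|$, and on one half of this interval $|\partial_sa|\ge|\partial_sa(z,s)|$. Hence $|\partial_sa(z,s)|\le 4C|a(z,s)|/d$.

Now extend $a$ by zero and apply this to each coordinate $\xi_i$ of the sheet, taking the other coordinates and $\pi(t)$ as parameters. Let $Z$ contain the frontier, the points where $a$ is not $C^1$, and the points above the exceptional sets. A coordinate segment from $\xi$ towards an exceptional point lifts to a path of comparable length in $M_t$. This path reaches $Z_t$, either above that point or earlier on the frontier. The estimate follows. ∎

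Applying the lemma to $\partial_\xi\varphi$ and to given positive tame functions yields the following property, for a suitable small set $Z$.

**(L)** *If $\ell=o(D_Z(B))$, then on bounded sets $(M_t-b)/\ell$ is a graph over the tangent space which tends to zero in $C^2$. The given functions change by a factor $1+o(1)$ within distance $O(\ell)$ of $b$.*

An **end** of $M$ is an ultrafilter $\mathfrak q$ of tame subsets of $M$ containing no set of dimension less than $k$. "Near $\mathfrak q$" means on some member of $\mathfrak q$, which can be taken open in $M$. Near $\mathfrak q$, a tame function has constant sign and is differentiable to any prescribed order. Along $\mathfrak q$ it has a limit in $[-\infty,+\infty]$.

A **gauge** is a bounded tame map $\gamma$ from $M$ to a Euclidean space. We enlarge gauges by adding components and by multiplying by constants.

**Lemma 2.2.** *Let $Y$ be a sphere, a closed ball or a bounded interval. Let $F(B,y)$ be tame and $C^1$ for $B$ near $\mathfrak q$ and $y\in Y$, and let $\psi$ be tame on $M$. There is a gauge $\gamma$ such that, for $B$ near $\mathfrak q$, all $e\in T_BM$ and all $y,y'\in Y$:*

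(a) *$|d_BF(B,y)e|\le|d\gamma\,e|$, provided the functions $F$ and $\nabla_yF$ are bounded;*

(b) *$|d_BF(B,y)e-d\psi\,e|\le|\nabla_yF(B,y)|\,|d\gamma\,e|$ whenever $F(B,y)=\psi(B)$;*

(c) *$|d_BF(B,y)e-d_BF(B,y')e|\le(|\nabla_yF(B,y)|+|\nabla_yF(B,y')|)\,|d\gamma\,e|$ whenever $F(B,y)=F(B,y')$.*

The vector $e$ may have a time component.

*Proof.* Up to a constant, each assertion has the form $|\ell(B,\zeta)e|\le\omega(B,\zeta)|d\gamma\,e|$. Here $\ell$ is a linear form, and $\zeta$ ranges over a uniformly bounded tame family of sets: $\zeta=(y,F(B,y))$, $y$ and $(y,y')$ respectively. Along any local $C^1$ selection $\zeta(B)$, the chain rule gives
$$|\ell(B,\zeta(B))e|\le\omega(B,\zeta(B))\,|d\zeta\,e|.$$

Definable selections are generically $C^1$. Hence the set of $B$ admitting some $\zeta$ with $\omega=0\ne\ell$ has empty interior, and we discard it.

The set $K_B=\{\ell/\omega:\omega>0\}$ is bounded for each $B$ near $\mathfrak q$. Otherwise we could choose, on a fixed coordinate cube, a definable family of selections $\zeta_R$ with $|d\zeta_R|\ge R$ almost everywhere. This is impossible, since a bounded definable family has uniformly bounded variation along coordinate lines.

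Near $\mathfrak q$ the span of $K_B$ has a constant dimension $m$. Choose tame selections $\zeta_1,\dots,\zeta_m$ whose forms $\ell/\omega$ span a volume at least half the supremum. By Cramer's rule, every element of $K_B$ is a combination of these forms with coefficients in $[-2,2]$. A multiple of $(\zeta_1,\dots,\zeta_m)$ is the required gauge. ∎

## 3. Descent in a "Thin" Fiber

Let $\mathfrak q$ be an end of a sheet $M$. We call a tame function $\rho>0$ **thin** if $\rho|\nabla a|=O(|a|)$ along $\mathfrak q$ for every tame function $a$. Applied to the components of $\gamma-\lim_{\mathfrak q}\gamma$, this gives
$$\rho|\nabla\gamma|=o(1)\quad\text{for every gauge }\gamma.\tag1$$

Fix a thin $\rho$, a gauge $\gamma_0$ and a constant $C_0$. Let $Y$ be a sphere or a closed ball, and let $F(B,y)$ be tame and $C^1$ for $B$ near $\mathfrak q$ and $y\in Y$. Put
$$p(B,y)=\rho^{-2}|\nabla_yF(B,y)|.$$
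A $C^1$ curve $(B(t),y(t))$, with $B(t)=(t,b(t))$, is **admissible** if
$$|\dot y+\rho^{-2}\nabla_yF|\le\tfrac12p+|\dot\gamma_0|,\tag2$$
$$|\dot b-w+\nabla_bF|\le C_0\,\rho\,(p+|\dot\gamma_0|).\tag3$$
Dots denote derivatives along the curve.

**Proposition 3.1.** *There are a set $U\in\mathfrak q$, a constant $L$, tame functions $\psi_1<\dots<\psi_l$ and tame vector fields $X_0,\dots,X_l$ on $U$, with time component $1$, which have the following properties. For an admissible curve on $[t_1,t_2]$ with $B(t)\in U$, define its rank by*
$$i(t)=\#\{j:\psi_j(B(t))<F(B(t),y(t))\}.$$

(i) *The rank is nonincreasing.*

(ii) $\displaystyle\int_{t_1}^{t_2}\big(|\dot y|+\rho^{-1}|\dot B-X_{i(t)}|\big)\,dt\le L.$

(iii) *Given a tame function $\chi$, one can shrink $U$ so that the following holds: if $\int_{t_1}^{t_2}|\dot y|\,dt\ge1$ and $F\le\chi(B)$ at time $t_1$, then $F<\chi(B)$ at time $t_2$.*

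*Proof.* We shrink $U$ as needed. All constants are independent of the curve. We may assume that $1/t$ is a component of $\gamma_0$. From (2),
$$\langle\nabla_yF,\dot y\rangle\le\rho^2p\,\big(-\tfrac12p+|\dot\gamma_0|\big).\tag4$$

*Step 1: finitely many velocities for the base.* For $v\in F(B,Y)$, choose tamely a point $\tau(B,v)$ minimizing $p(B,\cdot)$ on $\{F(B,\cdot)=v\}$. There are tame functions $\phi_1<\dots<\phi_J$ such that, between their graphs and wherever $\tau$ is defined, each component of $\partial_v\tau$ is monotone in $v$ and of constant sign.

Since $\tau$ is bounded, $|\partial_v\tau|\le C/\min_j|v-\phi_j|$. The identity $\langle\nabla_yF(B,\tau),\partial_v\tau\rangle=1$ then gives
$$\min_j|F-\phi_j|\le C\rho^2p\quad\text{on }U\times Y.\tag5$$

We also have, on $U\times Y$,
$$\rho|\nabla_b(F-\phi_j)|\le C\big(|F-\phi_j|+\rho^2(p+t^{-2})\big).$$
To see this, choose a tame point $y(B)$ maximizing the quotient of the two sides. Apply thinness to $F(B,y(B))-\phi_j(B)$, and apply (1) to $y(B)$.

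Let $W_j=(1,w-\nabla\phi_j)$. Call $j$ *active* if it is the least index for which $\phi_j$ is closest to $F$. By (3), (5) and the last estimate, the active index satisfies
$$|\dot B-W_j|\le C\rho\,(p+|\dot\gamma_0|).\tag6$$

*Step 2: barriers.* Put $m_j=\frac12(\phi_j+\phi_{j+1})$ and $g_j=\rho^{-2}(\phi_{j+1}-\phi_j)$. Enlarge $\gamma_0$ to a gauge $\gamma_1$ for which Lemma 2.2(c) holds, and Lemma 2.2(b) holds for each $m_j$. Set
$$\lambda_j=|d\gamma_1W_j|\ge t^{-2}.$$
The vector $\dot B-W_j$ has no time component. So (1) and (6) give, for the active index,
$$|\dot\gamma_1|\le2\lambda_j+o(p),\qquad\lambda_j\le2|\dot\gamma_1|+o(p).\tag7$$

For each $j<J$ there are two possibilities.

Suppose that $\lambda_j/g_j\to0$ along $\mathfrak q$. Whenever $F=m_j$, the index $j$ is active and $p\ge g_j/C$ by (5). By (4), (7) and Lemma 2.2(b),
$$\frac d{dt}(F-m_j)\le\rho^2p\,\big(-\tfrac12p+2|\dot\gamma_1|\big)<0.$$
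We take these functions $m_j$ as $\psi_1,\dots,\psi_l$. This proves (i).

Otherwise $g_j=O(\lambda_j)$. Thinness gives $|W_{j+1}-W_j|\le C\rho g_j\le C\rho\lambda_j$, and then $\lambda_{j+1}\sim\lambda_j$ by (1).

The barriers $\psi_i$ divide the indices into consecutive groups, numbered $0,\dots,l$. Let $X_i$ be one of the fields $W_j$ in group $i$. Then (6) and (7) yield
$$|\dot B-X_{i(t)}|\le C\rho\,(p+|\dot\gamma_1|).\tag8$$

*Step 3: a Lyapunov function.* Let $\lambda(B,v)=\lambda_j(B)$, where $j$ is active at the level $v$. Define
$$\kappa(B,v)=\frac{\nabla_yF(B,\tau)}{\rho^2\,(p(B,\tau)+\lambda)},\qquad\text{so that }|\kappa|\le1.$$
Differentiating $F(B,\tau)=v$ gives
$$\langle\kappa,d\tau\rangle=\frac{dv-d_BF(B,\tau)}{\rho^2\,(p(B,\tau)+\lambda)}.\tag9$$
Let $\Psi(B,v)$ be the integral of $\langle\kappa,\partial_v\tau\rangle$ over $F(B,Y)\cap(-\infty,v]$. By (9), it is nondecreasing in $v$.

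Cut the domain of $\tau$ by finitely many tame graphs $v=\sigma(B)$ into bands on which the components of $(\kappa,\tau)$ are $C^2$ and monotone in $v$. On each band, add these components with the signs that make them nondecreasing. The sum is bounded, and its $v$-derivative is positive because $\partial_v\tau\ne0$. Normalize it affinely, for each $B$, to obtain a tame coordinate $\xi\in(0,1)$.

In the variables $(B,\xi)$ we have $|\partial_\xi(\kappa,\tau)|\le C$. Lemma 2.2(a) provides a gauge $\gamma_2$ such that $|\partial_e(\kappa,\tau)|\le|d\gamma_2\,e|$ at fixed $\xi$. We let $\gamma_2$ contain $\gamma_1$ and the gauges of Lemma 2.2(b) for the graphs $\sigma$. Integration by parts gives
$$\partial_e\int_{\xi_0}^{\xi}\langle\kappa,\partial_\xi\tau\rangle
=\int_{\xi_0}^{\xi}\big(\langle\partial_e\kappa,\partial_\xi\tau\rangle-\langle\partial_\xi\kappa,\partial_e\tau\rangle\big)+\big[\langle\kappa,\partial_e\tau\rangle\big]_{\xi_0}^{\xi}=O(|d\gamma_2\,e|),$$
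uniformly for $0<\xi_0<\xi<1$.

Thus each band contributes to $\Psi$ a bounded term which is uniformly Lipschitz in $\xi\in[0,1]$. At fixed $\xi$, this term varies along a path by at most $C\int|\dot\gamma_2|$. In particular $\Psi$ is bounded and continuous.

Along the curve, put $v=F(B,y)$ and $\Phi=\Psi(B,v)$. While $v$ is inside a band,
$$\dot\Phi=\langle\kappa,\dot\tau\rangle+O(|\dot\gamma_2|)\quad\text{a.e.},$$
and this is bounded on $[t_1,t_2]$ by (9). On the closed set of times when $v=\sigma(B)$, the function $\Phi$ coincides with $\Psi(B,\sigma(B))$, which is Lipschitz with derivative $O(|\dot\gamma_2|)$. Hence $\Phi$ is Lipschitz. We claim that
$$\dot\Phi\le-\tfrac18p+C|\dot\gamma_2|\quad\text{a.e.}\tag{10}$$

Inside a band, use (4), Lemma 2.2(c), the inequality $p(B,\tau)\le p$, and (7):
$$\rho^{-2}\big(\dot v-d_BF(B,\tau)\dot B\big)\le-\tfrac12p^2+3p|\dot\gamma_1|\le-\tfrac14p^2+C\lambda^2.$$
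Now $\lambda\le p(B,\tau)+\lambda\le p+\lambda$ and $p^2/(p+\lambda)\ge p-\lambda$. Therefore (9) gives $\langle\kappa,\dot\tau\rangle\le-\frac14p+C\lambda$. The second inequality in (7) yields (10).

At almost every time when $v=\sigma(B)$, the derivative of $v-\sigma(B)$ vanishes and $\dot\Phi=O(|\dot\gamma_2|)$. There (4) and Lemma 2.2(b) force $p\le4|\dot\gamma_2|$, so (10) holds again.

*Step 4: variation of the gauges.* Let $\gamma$ be any gauge containing $\gamma_2$, and let $\eta>0$. Shrink $U$ so that each component $a$ of $\gamma$ has small oscillation and each function $da\,X_i$ has constant sign. On an interval where the rank equals $i$,
$$\int|\dot a|\le\Big|\int\dot a\,\Big|+2\int|da\,(\dot B-X_i)|.$$
By (i) there are at most $l+1$ such intervals. Using (1) and (8), we can therefore choose $U$ so that
$$\int|\dot\gamma|\le\eta+\eta\int(p+|\dot\gamma|).$$
On the other hand, (10) gives $\int p\le C+C\int|\dot\gamma|$. For small $\eta$ these inequalities imply
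$$\int p\le C,\qquad\int|\dot\gamma|\le C\eta.\tag{11}$$
Together with (2) and (8), this proves (ii).

For (iii), observe that near $\mathfrak q$ the graph of $\chi$ keeps a fixed position relative to the graphs $\sigma$. If it lies in a band, include its $\xi$-coordinate in $\gamma$. In all cases, (11) shows that $\Psi(B,\chi(B))$ varies by $O(\eta)$ along the curve.

If $\int|\dot y|\ge1$ and $\eta$ is small, then (2) gives $\int p\ge\frac12$. By (10), $\Phi$ decreases by at least $\frac1{16}-O(\eta)$. So $\Psi(B,F)-\Psi(B,\chi)$, which is nonpositive at $t_1$, is negative at $t_2$. Since $\Psi$ is nondecreasing in $v$, we obtain $F<\chi$ at $t_2$. ∎

## 4. The Non-Oscillation Theorem

**Theorem 4.1.** *Assume (H), and let $A\subset\mathbb R\times\mathbb R^n$ be tame. Then either $u(t)\in A_t$ for all large $t$, or $u(t)\notin A_t$ for all large $t$.*

The proof occupies this section. Let $k_0$ be the least dimension of a tame set $A^0$ which contains $(t,u(t))$ for all large $t$. For a tame set $Z$ with nonempty slices, write $d_Z(t)=\operatorname{dist}(u(t),Z_t)$. We prove the following by induction, for $0\le k<k_0$.

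**(P$_k$)** *If $\dim Z\le k$, then $d_Z(t)>0$ for large $t$, and $d_A(t)/d_Z(t)$ has a limit in $[0,+\infty]$ for every tame $A$ with nonempty slices.*

This implies the theorem. The boundary of $A\cap A^0$ relative to $A^0$ has dimension less than $k_0$, so the trajectory eventually avoids it. By connectedness, it then stays inside $A$ or outside $A$.

Property (P$_k$) passes to finite unions of sets $Z$. It is therefore enough to treat a sheet $M$ of dimension $k$. Put $r(t)=d_M(t)$.

For every nonempty small set $Z$, the ratio $r/d_Z\le1$ converges by the induction hypothesis. If one of these limits is positive, the property for $M$ follows from that for $Z$. So we may assume
$$r=o(d_Z)\quad\text{for every nonempty small set }Z.\tag{12}$$
When $k=0$ this condition is void.

By (12) and (L), the point $u(t)$ has a unique nearest point $b(t)$ in $\overline{M_t}$. It lies in $M_t$, depends in a $C^1$ way on $t$, and satisfies $r=o(D_Z(t,b))$ for every small $Z$.

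The curve $B(t)=(t,b(t))$ eventually avoids each small set. By connectedness, the tame subsets of $M$ which eventually contain it form an end $\mathfrak q_0$. In particular, every tame function of $B(t)$ has a limit.

Let $N(B)$ be a tame $C^2$ orthonormal frame of the normal space to $M_t$. Write
$$u=b+N\nu,\qquad\nu\in\mathbb R^{n-k},\qquad|\nu|=r,$$
and set
$$F(B,\nu)=V(t,b+N\nu)+\langle w,N\nu\rangle.$$
Denote by $\delta$ the derivative along any tangent vector with no time component. We claim that
$$\langle\dot b,\delta b\rangle+\langle\dot\nu,\delta\nu\rangle=-\delta F+\langle E,(\delta b,\delta\nu)\rangle,\qquad|E|\le Cr|\dot N|+o(|\dot\nu^\perp|),\tag{13}$$
where $\dot\nu^\perp$ is the component of $\dot\nu$ orthogonal to $\nu$.

Indeed, put $h=N\nu$. The differential forms $\langle h,db\rangle$ and $\langle h,w\rangle dt$ are equal. Their exterior derivatives give $\delta\langle h,w\rangle=\langle\delta h,\dot b\rangle-\langle\dot h,\delta b\rangle$. Since $-\delta V=\langle\dot b+\dot h,\delta b+\delta h\rangle$, we obtain
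$$-\delta F=\langle\dot b,\delta b\rangle+2\langle\dot h,\delta b\rangle+\langle\dot h,\delta h\rangle.$$
The last two terms add up to
$$\langle\dot\nu,\delta\nu\rangle+\langle\dot N\nu,\,2\delta b+\delta h\rangle+\langle\dot\nu,N^{T}(\delta N)\nu\rangle.$$
The matrix $N^T\delta N$ is skew-symmetric, and $r|\nabla N|\to0$ by Lemma 2.1. This proves (13).

We now compare $r$ with the tame functions of $B$.

### 4.1. The case of a "tame" distance

Let $\rho>0$ be tame on $M$, with $\limsup r(t)/\rho(B(t))>0$. For each small $Z$, the function $\rho/D_Z$ has a limit along $\mathfrak q_0$, and this limit must be $0$. By Lemma 2.1, $\rho$ is thin, $\nabla\rho\to0$ and $\rho\nabla^2\rho\to0$.

Dividing $\nu$ by $\rho(B)$ would introduce a drift which depends on $\dot b$ and need not be a gradient. We remove this drift by bending the fibers.

**Lemma 4.2.** *Let $\rho$ be as above and $R>0$. There are tame $C^1$ maps $z(t,c,y)$ and $J(t,c,y)$, defined for $(t,c)$ near $\mathfrak q_0$ and $|y|\le R+1$, and depending on $y$ only through $|y|$, with the following property. At large times with $r\le R\rho(B)$ we can write*
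$$b=c+\rho(t,c)\,z(t,c,y),\qquad\nu=\rho(t,c)\,y,$$
*where $c(t)$ and $y(t)$ are $C^1$. At these times $\rho(t,c)\sim\rho(t,b)$, the point $(t,c)$ eventually lies in each member of $\mathfrak q_0$, and the curve $((t,c),y)$ is admissible for $\rho$ and $\tilde F=F+J$, with a fixed gauge $\gamma_0$ and constant $C_0$.*

*Proof.* Given $(b,\nu)$, let $c$ minimize
$$c\mapsto\frac{|b-c|^2+|\nu|^2}{\rho(t,c)}$$
among the points of $M_t$ within distance $\rho(B)$ of $b$. After rescaling by $\rho(B)$, this function is $C^2$-close to the squared norm plus a constant. So the minimizer is unique and nondegenerate, and $|c-b|=o(\rho)$. With (L), this gives the assertions about $c$ and $\rho(t,c)$.

From now on $\rho=\rho(t,c)$. Put $z=(b-c)/\rho$, $y=\nu/\rho$ and $\zeta=(z,y)$. The optimality condition is
$$2\langle z,\delta c\rangle+|\zeta|^2\delta\rho=0\quad\text{for all }\delta c\in T_cM_t.\tag{14}$$

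Conversely, fix $(t,c,y)$. Then (14) says that the tangential part of $z\in(M_t-c)/\rho$ equals $-\frac12(|z|^2+|y|^2)\nabla\rho$. By (L) and the contraction principle, there is a unique solution with $|z|\le1$. It is tame and $C^1$, depends on $y$ only through $|y|$, and satisfies $z\to0$ and $\partial_yz\to0$ uniformly in $y$.

By (14), the form $\rho\langle z,dc\rangle+\frac12\rho|\zeta|^2d\rho$ vanishes on vectors with no time component. So it equals $J\,dt$, which defines $J$. Identify $c$ with $(c,0)$, so that $(b,\nu)=c+\rho\zeta$. Exterior differentiation gives
$$\delta J=\delta\rho\langle z,\dot c\rangle-\dot\rho\langle z,\delta c\rangle+\rho\langle\delta\zeta,\dot c+\dot\rho\zeta\rangle-\rho\langle\dot\zeta,\delta c+\zeta\,\delta\rho\rangle.$$
Subtract this from the left side of (13), which equals $\langle\dot c+\dot\rho\zeta+\rho\dot\zeta,\ \delta c+\zeta\,\delta\rho+\rho\,\delta\zeta\rangle$. The terms containing $\dot\rho$ cancel by (14), and there remains
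$$-\delta\tilde F=\langle\dot c,\delta c\rangle+2\rho\langle\dot\zeta,\delta c+\zeta\,\delta\rho\rangle+\rho^2\langle\dot\zeta,\delta\zeta\rangle-\langle E,(\delta b,\delta\nu)\rangle.\tag{15}$$

The maps $z$ and $N(t,c+\rho z)$ are bounded, and their $y$-derivatives tend to zero. By Lemma 2.2(a), their differentials in $(t,c)$ are dominated by that of a gauge $\gamma$. Since also $|\dot\nu^\perp|\le\rho|\dot y|$, we get
$$|\dot z|+|\dot N|+\rho^{-1}|E|\le C|\dot\gamma|+o(|\dot y|).$$

Taking $\delta c=0$ in (15) gives
$$\dot y+\rho^{-2}\nabla_y\tilde F=O(|\dot\gamma|)+o(|\dot y|).$$
This implies (2), with $\gamma_0$ a multiple of $\gamma$.

Now take $\delta y=0$ and $|\delta c|=1$. Then $\delta\rho=o(1)$, and $\rho\,\delta z=o(1)$ by (1). So (15) gives $|\dot c-w+\nabla_c\tilde F|\le C\rho(|\dot y|+|\dot\gamma|)$, which implies (3). ∎

Suppose that $0<\limsup r/\rho<+\infty$ for some tame $\rho>0$. For large $R$, Lemma 4.2 applies at all large times. By Proposition 3.1(ii), $y(t)$ converges to some $y_\infty$, which is necessarily nonzero. Hence
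$$r\sim|y_\infty|\rho(B),\qquad u=b+\rho(B)Ny_\infty+o(\rho).$$
Thus $d_A/\rho$ differs by $o(1)$ from a tame function of $B(t)$, and so it has a limit. This proves (P$_k$) for $M$ in the present case.

### 4.2. The case of a distance in a "gap"

In the remaining case, every tame $\rho>0$ belongs to one of the classes
$$\mathcal L=\{\rho:\limsup r/\rho=+\infty\}\cup\{0\},\qquad\mathcal R=\{\rho:r/\rho\to0\}\cup\{+\infty\}.$$
Consider the sheet $\hat M=M\times(0,+\infty)$, with points $\hat B=(B,r)$. By cell decomposition, the sets
$$\{B\in U_0,\ \rho^-(B)<r<\rho^+(B)\},\qquad U_0\in\mathfrak q_0,\quad\rho^-\in\mathcal L,\quad\rho^+\in\mathcal R,$$
generate an end $\mathfrak q$ of $\hat M$. For large $t$, the point $\hat B(t)$ lies in such a set exactly when $r>\rho^-$.

*The function $r$ is thin at $\mathfrak q$.* Let $\hat Z$ be a small set of $\hat M$. Over a member of $\mathfrak q_0$, it consists of $\{r=0\}$ and finitely many graphs $r=\rho_j(B)$. Along $\mathfrak q$, we have $r=o(D_Z)$ for every small set $Z$ of $M$, and each $r/\rho_j$ tends to $0$ or to $+\infty$. By (L), $D_{\hat Z}\ge r/2$ near $\mathfrak q$. Lemma 2.1 now gives thinness.

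Write $\nu=r\theta$ with $|\theta|=1$. At large times with $r>0$, equation (13) shows that $(\hat B,\theta)$ is admissible for the radius $r$ and the function $F(B,r\theta)$. Let $U$, $L$, $\psi_j$, $X_i$ and the rank be given by Proposition 3.1 for these data.

We shall prove that
$$r(t)>\rho(B(t))\ \text{ for large }t,\quad\text{for every }\rho\in\mathcal L.\tag{16}$$
Granting this, $\hat B(t)$ eventually lies in each member of $\mathfrak q$. By Proposition 3.1(ii), $\theta(t)$ tends to some $\theta_\infty$, so that $u=b+rN\theta_\infty+o(r)$. Therefore $d_A/r$ differs by $o(1)$ from a tame function of $\hat B(t)$, and (P$_k$) follows.

*Proof of (16) when $\mathcal L=\{0\}$.* Suppose that $r$ vanishes at arbitrarily large times. Let $a(B)=-\nabla_\nu F(B,0)$.

If $a=0$ near $\mathfrak q_0$, the field $(1,-\nabla V)$ is tangent to $M$ there. By uniqueness of solutions, the trajectory eventually stays in $M$. This contradicts $k<k_0$.

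Otherwise $a\ne0$ near $\mathfrak q_0$. The derivative of $\langle a(B),\nu\rangle$ along the field is tame and continuous, and equals $|a|^2$ at $\nu=0$. It is therefore positive for $|\nu|<\rho^+(B)$, for some tame $\rho^+>0$. Since $\rho^+\in\mathcal R$, the function $\langle a,\nu\rangle$ is eventually strictly increasing along the trajectory. It cannot vanish at arbitrarily large times.

*Proof of (16) when $\mathcal L\ne\{0\}$.* Suppose that $r\le\rho$ at arbitrarily large times, for some $\rho\in\mathcal L$. Enlarging $\rho$ within $\mathcal L$, we may assume that $\rho>0$, and that $\hat B(t)\in U$ at all large times with $r>\rho$.

Apply Lemma 4.2 with $R=4$. Call a *visit* a maximal open interval on which $r<4\rho$ and $|y|<3$, and which contains a time with $r\le\rho$. Because $\limsup r/\rho=+\infty$, there is an infinite, locally finite sequence of bounded visits. At their endpoints $|y|=3$, and on each late visit $\int|\dot y|\ge1$. Between visits $r>\rho$, so the rank is defined and nonincreasing there.

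A late visit cannot raise the rank. Indeed, on $|y|=3$ both $\hat B$ and $J$ are tame functions of $(t,c)$ alone. There the inequality $F\le\psi_j(\hat B)$ reads
$$\tilde F\le\chi_j(t,c):=\psi_j(\hat B)+J.$$
Apply Proposition 3.1(iii) to the data of Lemma 4.2. If this inequality holds at the beginning of a late visit, it holds at the end. Consequently the rank outside the visits is eventually equal to a constant $i$.

Let $s=\log(r/\rho(B))$. The function $ds\,X_i$ is tame. Over a member of $\mathfrak q_0$, it therefore has constant sign between finitely many graphs $r=\rho_j(B)$. Each ratio $\rho_j/\rho$ has a limit in $[0,+\infty]$. Choose $K\ge2$ such that $e^K$ exceeds all the finite limits. Then $ds\,X_i$ has constant sign on the strip
$$K\le s\le K+2L+1,\qquad B\text{ near }\mathfrak q_0.$$

Along the trajectory we eventually have $|\nabla s|\le2/r$. By Proposition 3.1(ii), between two consecutive late visits
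$$\int|\dot s-ds\,X_i|\,dt\le2L.$$
So the strip cannot be crossed in both directions between these visits. But $s\to\log3$ at the endpoints of the visits, while $\limsup s=+\infty$. Such double crossings therefore occur infinitely often.

This contradiction proves (16), and with it Theorem 4.1. ∎

**Corollary 4.3.** *Assume (H). The germs $h(t,u(t))$, with $h$ tame, form a Hardy field. In particular, each of them is eventually monotone.*

*If $u$ is bounded, then it has finite length, converges to a point $u_\infty$, and satisfies $t^ju^{(j)}(t)\to0$ for every $j\ge1$. If moreover $u$ is not eventually constant, the following limits exist:*
$$\lim_{t\to\infty}\frac{u(t)-u_\infty}{|u(t)-u_\infty|}=-\lim_{t\to\infty}\frac{\dot u(t)}{|\dot u(t)|}.$$

*Proof.* By Theorem 4.1, each germ has constant sign. For each $j$, the trajectory eventually stays in a cell on which $h$ and $\nabla V$ are $C^j$. The derivative of $h(t,u(t))$ is thus a germ of the same kind, which proves the first assertion.

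A bounded germ $g$ is monotone, so $\dot g$ is integrable. Since $t\dot g$ has a limit, this limit is zero. Iterating gives the estimates on the derivatives. The components of $\dot u/|\dot u|$ are bounded germs, so they converge. Integration from $t$ to $+\infty$ gives the limit of the secants. ∎

**Example (Nonconvex viscosity methods).** Let $f_0$ and $g$ be real analytic on $\mathbb R^n$, and let $\varepsilon(t)=ct^{-\alpha}(\log t)^{-\alpha'}$. Corollary 4.3 applies to every bounded solution of
$$\dot u+\nabla f_0(u)+\varepsilon(t)\nabla g(u)=0.$$
To obtain (H), multiply $f_0$ and $g$ by a compactly supported semialgebraic $C^2$ function equal to $1$ on a large ball.

## 5. The Trajectory and the Optimal Path

We return to the questions of [2].

**Theorem 5.1.** *Let $f$ be definable in $\mathcal S$ and $C^1$ on $\mathbb R^n\times(0,\varepsilon_0)$, with $\nabla_xf$ locally Lipschitz. Assume that each $f(\cdot,\varepsilon)$ is convex with a unique minimizer $x(\varepsilon)$, and that $x(\varepsilon)\to x^*$. Let $\varepsilon(t)>0$ be definable in $\mathcal S'$ and decrease to $0$. Then every solution of (DADA) has the following properties.*

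(a) *It converges, and $t\dot u(t)\to0$.*

(b) *Suppose that $x(\varepsilon)\ne x^*$ for small $\varepsilon$, and put $\bar x(t)=x(\varepsilon(t))$. The limit*
$$\Lambda=\lim_{t\to\infty}\frac{|u(t)-\bar x(t)|}{|\bar x(t)-x^*|}$$
*exists in $[0,+\infty]$. If $\Lambda=0$, then $\dot u=\dot{\bar x}+o(|\dot{\bar x}|)$, so the two curves have the same limiting tangent and equivalent speeds.*

(c) *In the situation of (b), we have $\Lambda=0$ if $f(\cdot,\varepsilon)$ is strongly convex with modulus $\beta(\varepsilon)$ and*
$$\frac{\dot\varepsilon(t)}{\varepsilon(t)\,\beta(\varepsilon(t))}\longrightarrow0.\tag{17}$$

*Proof.* The curve $\bar x$ is tame and bounded, so it has finite length for large $t$. Put $e=|u-\bar x|$. As in [2], monotonicity of the gradient gives
$$\dot e\le-\beta e+|\dot{\bar x}|\quad\text{a.e.},$$
with $\beta=0$ in the merely convex case. Hence $u$ is bounded. Corollary 4.3 gives (a) and the existence of $\Lambda$.

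Let $d=|\bar x-x^*|$. Quotients of derivatives have limits in a Hardy field, so l'Hôpital's rule applies to each coordinate. It gives $|\dot{\bar x}|\sim|\dot d|$. When $\Lambda=0$, it also gives $\dot u-\dot{\bar x}=o(|\dot d|)$. This proves (b).

Put $\mu=-\dot d/d$, so that $\int^\infty\mu=+\infty$. Since $\mathcal S$ is polynomially bounded, $|x(\varepsilon)-x^*|$ is bounded below by a power of $\varepsilon$. L'Hôpital's rule then gives $\mu=O(|\dot\varepsilon|/\varepsilon)$, and (17) yields $\beta/\mu\to+\infty$. The quotient $Q=e/d$ satisfies
$$\dot Q\le-(\beta-\mu)Q+2\mu.$$
If $\Lambda>0$, then eventually $\dot Q\le-\mu$. This contradicts $Q\ge0$. ∎

**Remark.** Condition (17) is sharp. For $f(x,\varepsilon)=\frac12\beta(\varepsilon)(x-\varepsilon)^2$ on $\mathbb R$, the equality $\Lambda=0$ gives
$$\dot\varepsilon\sim\dot u=-\beta\,(u-\varepsilon)=o(\beta\varepsilon),$$
so (17) is necessary.

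**Example (The two viscosity schemes of [2]).** Let $f_0$ be convex and semialgebraic, with a locally Lipschitz gradient. If $f_0$ has a minimizer, Theorem 5.1 applies to the Tikhonov scheme $f_0+\frac\varepsilon2|x|^2$.

It also applies to
$$f_0+\frac1{2\varepsilon^\theta}\operatorname{dist}(x,C)^2+\frac\varepsilon2|x|^2,\qquad\theta>1,$$
when $f_0$ is Lipschitz and attains its minimum over the closed convex semialgebraic set $C$. In both cases the optimal path converges by [2], and $\beta(\varepsilon)=\varepsilon$.

Thus $\dot u=o(1/t)$ for every exp-log parametrization decreasing to zero. For $\varepsilon(t)=t^{-\alpha}$ with $0<\alpha<1$, every trajectory is tangent to the optimal path at $x^*$, unless that path is eventually constant.

## 6. Appendix

### 6.1. The role of the definability assumptions

Neither definability assumption can be omitted, even under the convergence hypotheses of [2].

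*The parametrization.* Take $f(x,\varepsilon)=(x-\varepsilon)^2/(2\varepsilon^2)$ on $\mathbb R$. Choose a smooth $\varepsilon(t)\downarrow0$ with $-1\le\dot\varepsilon<0$. Require it to go from $2a_j$ to $a_j$ at unit speed, for some sequence $a_j\to0$. Theorems 3.2 and 3.3 of [2] both apply.

If $\dot u\to0$, then $u-\varepsilon=-\varepsilon^2\dot u=o(\varepsilon^2)$. So $u$ decreases by $a_j+o(a_j^2)$ during a time $a_j$, which is a contradiction. Hence question (a) has a negative answer for general parametrizations.

*The scheme.* In $\mathbb R^2=\mathbb C$, take $f(x,\varepsilon)=\frac12|x-\varepsilon^3e^{i/\varepsilon}|^2$ and $\varepsilon(t)=1/t$. The optimal path has finite length and $\beta=1$. Yet $u(t)\sim t^{-3}e^{it}/(1+i)$ has no limiting secant.

### 6.2. Open problems

1. Does Theorem 4.1 hold without polynomial boundedness in $x$? This would cover the exponential penalty and the logarithmic barrier. Lemma 2.1 fails in that generality.
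2. Does it hold for subdifferential inclusions governed by nonsmooth tame convex functions?
3. For polynomial schemes, can the number of sign changes of a polynomial along a trajectory be bounded independently of the initial point?

## References

1. H. Attouch, A. Cabot, and M.-O. Czarnecki, Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, *Trans. Amer. Math. Soc.* **370** (2018), 755–790.
2. H. Attouch and R. Cominetti, A dynamical approach to convex minimization coupling approximation with the steepest descent method, *J. Differential Equations* **128** (1996), 519–540.
3. J.-B. Baillon and R. Cominetti, A convergence result for nonautonomous subgradient evolution equations and its application to the steepest descent exponential penalty trajectory in linear programming, *J. Funct. Anal.* **187** (2001), 263–273.
4. R. I. Boţ, E. Chenchene, E. R. Csetnek, and D. A. Hulett, Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389, 2025.
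5. R. Chill and M. A. Jendoubi, Convergence to steady states in asymptotically autonomous semilinear evolution equations, *Nonlinear Anal.* **53** (2003), 1017–1039.
6. R. Cominetti, J. Peypouquet, and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations* **245** (2008), 3753–3763.
7. A. Daniilidis and D. Drusvyatskiy, Sweeping by a tame process, *Ann. Inst. Fourier* **67** (2017), 2201–2223.
8. T. Do, A. Jentzen, and B. Kuckuck, On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials, arXiv:2610.29211, 2026.
9. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.
10. L. van den Dries and P. Speissegger, O-minimal preparation theorems, in "Model Theory and Applications," Quad. Mat. **11** (2002), 87–116.
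11. S.-Z. Huang and P. Takáč, Convergence in gradient-like systems which are asymptotically autonomous and analytic, *Nonlinear Anal.* **46** (2001), 675–698.
12. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Ann. Inst. Fourier* **48** (1998), 769–783.
13. K. Kurdyka, T. Mostowski, and A. Parusiński, Proof of the gradient conjecture of R. Thom, *Ann. of Math.* **152** (2000), 763–792.
14. Non-oscillation of real analytic gradient trajectories, preprint, arXiv:2612.21513, 2026.
15. Non-oscillation of gradient trajectories for definable potentials, preprint, arXiv:2612.33902, 2026.
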